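# Partial monitoring with side information: the price of adaptivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In partial monitoring with side information, a learner sees a context, picks an action, and receives only indirect feedback about a random outcome whose distribution depends on the context. We ask how the regret depends on the amount of information about the past, $b$ nats in total, that the opponent uses in choosing the contexts. We give an algorithm scheme whose estimators are allowed to err, and a corrected least-squares estimator for $d$-dimensional linear side information. The resulting algorithm is deterministic and runs in polynomial time. On every non-degenerate locally observable game its regret is $\widetilde O\big(\Gamma\sqrt{rdT}\,\min\{1+b/d,\,r\}^{1/4}\big)$, where $r$ is at most the rank of the feedback and $\Gamma$ measures the size of the observer vectors. For $N$-armed bandits we prove a matching lower bound: the minimax regret is $\widetilde\Theta\big(\sqrt{NdT}\,\min\{1+b/d,\,N,\,d^2\}^{1/4}\big)$ for every $b$.

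## 1 Introduction

A partial-monitoring game separates what a learner pays from what it sees. Each round consists of an *action* of the learner and an *outcome*. Two known matrices turn this pair into a loss, which stays hidden, and a feedback symbol, which is shown. With *side information*, the round starts with a context that determines the distribution of the outcome through an unknown map. The *regret* compares the learner with a player who knows this map.

Contexts often react to the past. A factory that tests its products may change suppliers after a run of defects. A vendor may attract different customers after a run of sales. Such reactions correlate the contexts with the errors of the learner's estimates. Existing guarantees treat two extremes, in which the contexts ignore the past or depend on it arbitrarily. The factory is at neither extreme, since a few changes of supplier carry only a few bits about the past.

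In this paper we measure this dependence by a mutual information $b$ and determine its effect on the regret. For linear side information of dimension $d$, Theorem 2 gives

$$
\mathbb E[R_T]=\widetilde O\Big(\Gamma\sqrt{rdT}\,\min\{1+b/d,\ r\}^{1/4}\Big).
$$

Here $\widetilde O$ hides universal constants and powers of $\log(NdT)$, and $N$ is the number of actions. The number $r$ is at most the number of outcomes, and also at most the total number of feedback symbols of all actions. For bandits, $\Gamma=2$ and $r=N$. Thus the first $d$ nats of adaptivity are free, further nats cost a fourth root, and the cost stops growing at $rd$ nats. Theorem 3 shows that this behavior cannot be improved. The displayed bound uses one parameter tuned with $b$. Without this tuning, the regret is $\widetilde O\big(\Gamma\sqrt{rT(d+\min\{b,rd\})}\big)$ for all $b$ simultaneously.

### 1.1 Related work

Bartók et al. [2011] identified local observability as the condition for $\sqrt T$ regret. Our starting point is the paper of Bartók and Szepesvári [2012], who added side information. Their Theorem 1 bounds the regret by a sum of confidence widths. Their Theorem 4 deduces the rate $N^{3/2}d^2\sqrt T\log T$ for the linear model, even with adaptive contexts. They ask whether estimating the outcome distribution can improve the dependence on $N$, and whether the known lower bounds for bandits can be matched. The bounds of Kirschner et al. [2023] and Heuillet et al. [2024] are linear in the dimension. Balagopalan et al. [2026] give a randomized reduction to online regression. For a fixed game such reductions already yield order $\sqrt{dT}$, so what remains at stake is the dependence on the game.

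This dependence is best understood for bandits, where the model has $Nd$ parameters. For $b=0$, the layered algorithms of Auer [2002] and Chu et al. [2011] attain the lower bound $\sqrt{NdT}$ up to logarithms. A union bound over $e^b$ context sequences would multiply their guarantee by $\sqrt{1+b}$. For unrestricted contexts, Foster and Rakhlin [2020] obtain $\widetilde O(N\sqrt{dT})$. The results of Jin [2026] improve this to $\widetilde O(N^{3/4}\sqrt{dT})$, using a randomized algorithm with exponentially many experts. Our bound covers all non-degenerate locally observable games and equals the best of these bounds at the two ends. In between it can be polynomially smaller: for $b=d\ge\sqrt N$ it saves a factor $N^{1/4}$.

We use several earlier ideas. The layers come from Auer [2002], and the elimination of cells from Bartók et al. [2012]. Trading errors against requests for data was studied by Sayedi et al. [2010]. From Jin [2026] we take the idea of repairing a ridge estimate, the balance that produces a fourth root, and the device of hiding a good action in the learner's remaining uncertainty. Our tests use the online decorrelation weights of Deshpande et al. [2018]. Controlling selection bias by mutual information follows Russo and Zou [2016].

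## 2 Problem definition

A game has $N\ge2$ actions, $M$ outcomes, a loss matrix $\mathbf L\in[0,1]^{N\times M}$ and a feedback matrix $\mathbf H\in\Sigma^{N\times M}$. Write $\mathcal K_n$ for the probability simplex in $\mathbb R^n$. The opponent fixes a map $f:\mathcal X\to\mathcal K_M$ from a known class $\mathcal F$.

In round $t$ the opponent draws $x_t\in\mathcal X$ from a distribution that may depend on $f$ and on the history $\mathcal H_{t-1}=(x_s,I_s,J_s)_{s<t}$. The learner sees $x_t$ and picks an action $I_t$. An outcome $J_t\sim f(x_t)$ is drawn, and the learner observes $\mathbf H_{I_t,J_t}$. Let $\ell_i$ be the $i$th row of $\mathbf L$, written as a column. The expected regret is

$$
\mathbb E[R_T]=\mathbb E\sum_{t=1}^T\Delta_t,\qquad \Delta_t=\ell_{I_t}^\top f(x_t)-\min_i\ell_i^\top f(x_t).
$$

**Definition 1.** *The opponent has adaptivity at most $b\in[0,\infty]$ if, with $f$ held fixed,*

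$$
\sum_{t=1}^T \mathrm I(x_t;\mathcal H_{t-1}\mid x_1,\dots,x_{t-1})\le b,
$$

*where $\mathrm I$ denotes mutual information in nats.*

Contexts generated before the game have $b=0$, even if they depend on $f$. An opponent that can produce at most $e^b$ context sequences has adaptivity at most $b$. For example, one that switches at most $m$ times among $k$ fixed schedules has $b=O((m+1)\log(kT))$. The case $b=\infty$ is the model of Bartók and Szepesvári [2012].

## 3 Preliminaries

We begin with the notions of Bartók et al. [2011]. The *cell* $\mathcal C_i$ is the set of $p\in\mathcal K_M$ at which action $i$ minimizes $\ell_i^\top p$. As in Bartók and Szepesvári [2012], games are assumed *non-degenerate*: the cells are distinct and have dimension $M-1$. Actions $i,j$ are *neighbors* if $\mathcal C_i\cap\mathcal C_j$ has dimension $M-2$.

Suppose row $i$ of $\mathbf H$ contains $\sigma_i$ symbols. The *signal matrix* $S_i\in\{0,1\}^{\sigma_i\times M}$ has one row per symbol, marking the outcomes that produce it. The game is *locally observable* if each pair of neighbors has *observer vectors* with

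$$
\ell_i-\ell_j=S_i^\top v_{i,j}-S_j^\top v_{j,i}.
$$

Let $W=\max_{i,j}\|v_{i,j}\|_\infty$.

A *probe* of action $i$ is a vector $g\in\operatorname{Im}(S_i^\top)\cap[-1,1]^M$. Playing $i$ reveals the coordinate $g_{J_t}$, whose mean is $g^\top f(x_t)$. For a nonempty polytope $P\subseteq\mathcal K_M$, let $Q(P)=\{i:\mathcal C_i\cap P\neq\emptyset\}$.

**Definition 2.** *A probe system assigns probes to the actions, at most $N^2$ in total. Let $r$ be the dimension of their span, and let $\mathcal G(Q)$ be the set of probes assigned to the actions in $Q$. The system has constants $\Gamma>0$ and $\psi\in(0,2r]$ if the following hold for every $Q=Q(P)$, with $h_{i,j}=(\ell_i-\ell_j)/\Gamma$.*

1. *For all $i,j\in Q$, the vector $h_{i,j}$ lies in the convex hull of $\pm\mathcal G(Q)$.*
2. *There are weights $w_g^Q\ge0$ of sum at most $\psi$ such that $h_{i,j}h_{i,j}^\top\preceq\sum_{g\in\mathcal G(Q)}w^Q_g\,gg^\top$ for all $i,j\in Q$.*

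Note that $r\le\min\{M,\sum_i\sigma_i\}$.

**Lemma 1.** *Every locally observable game has a probe system with $\Gamma=2NW$ and $\psi=2r$, whose weights can be computed in polynomial time.*

*Proof.* Assign to action $i$ the probes $S_i^\top v_{i,j}/W$, one for each neighbor $j$. Given $P$, take a relatively open convex neighborhood of $P$ in $\mathcal K_M$ that meets only the cells of $Q(P)$. For $i,j\in Q(P)$, it contains interior points of both cells. A segment between generic such points avoids all intersections of cells of dimension below $M-2$. Hence $i$ and $j$ are joined by a path of neighbors within $Q(P)$, which can be taken to have fewer than $N$ edges. Summing the observer identities along this path proves property 1.

By the theorem of Kiefer and Wolfowitz [1960], a finite set of vectors spanning at most $r$ dimensions carries a distribution $\pi$ such that $gg^\top\preceq r\sum_{g'}\pi_{g'}g'g'^\top$ for each member $g$. With $2r$ in place of $r$, such a $\pi$ can be found in polynomial time [Khachiyan, 1996]. The set $\{h:hh^\top\preceq A\}$ is symmetric and convex, so property 2 follows from property 1. □

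Particular games may have much smaller constants, and our results hold for any probe system. Below, $C$ and $c$ denote positive universal constants that may change from line to line, and $\|v\|_A^2=v^\top Av$.

## 4 The algorithm

The scheme Layer-Side uses one estimator for each level $k=1,\dots,\bar k$. The target accuracy of level $k$ is $a_k=2^{-k}$, and we put $a_0=1$. An estimator is called with a context $x_t$ and a set of actions $Q$. It does one of two things.

- It *requests* a probe $g\in\mathcal G(Q)$. An action in $Q$ that owns $g$ is then played, and the estimator receives $g_{J_t}$.
- It *answers* with numbers $\hat h_{i,j}$ for $i,j\in Q$. It then receives no feedback.

An answer at level $k$ is an *error* if $|\hat h_{i,j}-h_{i,j}^\top f(x_t)|>a_k$ for some pair. All ties are broken by a fixed order.

**Algorithm 1** The algorithm Layer-Side

```
for t = 1 to T do
    Receive x_t and set P ← K_M
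    for k = 1 to k̄ do
        Call estimator k with (x_t, Q(P))
        if it requests a probe g then
            Play an action in Q(P) that owns g
            Pass the observed value of g to estimator k
            Go to the next round
        else
            P' ← {p in P : |h_ij·p − ĥ_ij| ≤ a_k for all i, j in Q(P)}
            if P' is nonempty then P ← P'
    Play an action in Q(P)
```

## 5 Analysis of Layer-Side

The next theorem replaces the requirement of valid confidence widths by a count of errors. An error is charged at the scale at which it occurs.

**Theorem 1.** *Let $U_k$ and $E_k$ be the numbers of requests and errors at level $k$. For any estimators, on every run, and for every $0\le m\le\bar k$,*

$$
\sum_{t=1}^T\Delta_t\le 2\Gamma a_mT+4\Gamma\sum_{k=1}^m a_k(U_k+E_k).
$$

*Proof.* Fix a round, and let $P_k$ be the polytope after level $k$, with $P_0=\mathcal K_M$. Suppose that levels $1,\dots,k$ all answer without error. Then $f(x_t)\in P_k$, so an optimal action $i^*$ belongs to $Q(P_k)$. The polytopes only shrink, so $I_t$ is optimal at some $p\in P_k$. Therefore

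$$
\Delta_t\le\Gamma\, h_{I_t,i^*}^\top\big(f(x_t)-p\big)\le2\Gamma a_k .
$$

For $k\ge1$ the last step uses the constraints defining $P_k$. For $k=0$ it uses $\|h_{i,j}\|_\infty\le1$.

If the first $m$ levels answer without error, the round thus costs at most $2\Gamma a_m$. Otherwise let $k\le m$ be the first level that requests or errs. The round costs at most $2\Gamma a_{k-1}=4\Gamma a_k$, and it is counted in $U_k+E_k$. □

*Remark 1 (Confidence widths).* Suppose that each $S_if(x_t)$ is known up to an $\ell_1$-error $w_i(t)$. Let level $k$ request a probe whenever its owner has width above $a_k$, and otherwise answer with plug-in estimates. There are no errors, and a round ending in a request costs at most $4\Gamma w_{I_t}(t)$. With Lemma 1 and large $\bar k$, this recovers the bound of order $NW\sum_tw_{I_t}(t)$ of Bartók and Szepesvári [2012].

## 6 Examples

We first construct an estimator for linear side information in any locally observable game. We then show that the resulting bound is optimal for bandits.

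### 6.1 Linear side information, corrected least-squares estimate

Let $\mathcal X=\mathcal K_d$ and $f(x)=Kx$, where the columns of the unknown matrix $K$ lie in $\mathcal K_M$. By rounding the horizon up, we may assume $T=2^q$. Put

$$
n=rd,\qquad \Lambda=\log(2NdT).
$$

All actions share one parameter. Let $G$ be the matrix whose $N'\le N^2$ rows are the probes. For $h$ in the span of the probes, define

$$
\theta^*=\frac{GK}{\sqrt{N'd}},\qquad \phi(h,x)=\sqrt{N'd}\,(G^\top)^+h\,x^\top .
$$

These matrices have their columns in $\operatorname{Im}(G)$. Using the Frobenius inner product, we regard them as vectors of $\mathbb R^n$. Then $\phi(h,x)^\top\theta^*=h^\top Kx$ and $\|\theta^*\|\le1$. Also, $\|\phi(g,x)\|^2\le N^2d$ for every probe $g$.

The algorithm has one parameter $\gamma\ge1$. It uses all levels $k\ge1$ with $a_k\ge\gamma\sqrt{n/T}$. We now fix a level, write $a=a_k$, and set

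$$
\lambda=\gamma a\sqrt{T/n},\qquad \kappa=\frac{\psi}{\gamma^2},\qquad \rho=\frac{a}{24(q+1)},\qquad \tau=\frac{\rho^2}{32\Lambda\lambda}.
$$

Note that $\lambda\ge\gamma^2\ge1$ and $\lambda\tau\le1/2$. Levels do not share observations.

**Requests.** The estimator maintains matrices $V_t$ and $A_t$, starting from $V_0=I$ and $A_0=0$. Let $B_t=V_t-A_t/\kappa$. When called with $(x_t,Q)$, it looks for a probe $g\in\mathcal G(Q)$ with

$$
\|\phi(g,x_t)\|^2_{B_{t-1}^{-1}}>\tau .
$$

If there is one, it requests $g$, sets $u_t=\phi(g,x_t)$ and $y_t=g_{J_t}$, and updates

$$
c_t=\frac{\lambda V_{t-1}^{-1}u_t}{1+\lambda\|u_t\|^2_{V_{t-1}^{-1}}},\qquad
V_t=V_{t-1}+u_tu_t^\top,\qquad
A_t=(I-u_tc_t^\top)A_{t-1}(I-u_tc_t^\top)^\top .
$$

If there is none, it answers the *queries* $Z_t=\{\phi(h_{i,j},x_t):i,j\in Q\}$ as described below. It keeps $V_t=V_{t-1}$ and sets

$$
A_t=A_{t-1}+\sum_{g\in\mathcal G(Q)}w_g^Q\,\phi(g,x_t)\phi(g,x_t)^\top .
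$$

Nothing changes if the estimator is not called. In rounds without a request we let $u_t,c_t,y_t$ be zero, and in rounds without an answer we let $Z_t=\emptyset$. The request rule depends only on the sequence of calls. It does not use the observed values.

**Answers.** Later observations are used to test earlier queries. For $z\in Z_t$, set $z[t]=z$, and for $s>t$ define

$$
\alpha_{z,s}=c_s^\top z[s-1],\qquad z[s]=z[s-1]-\alpha_{z,s}u_s .
$$

Thus $z[s]$ is the part of $z$ not yet expressed through later observations.

A *correction* is a vector $\xi=(\xi_0,\xi_1,\dots,\xi_T)\in\mathbb R^n\times\mathbb R^T$. It defines the estimates

$$
\theta_s(\xi)=V_s^{-1}\Big(\xi_0+\sum_{j=1}^s u_j(y_j+\xi_j)\Big).
$$

At time $s$ we add the following linear constraints on $\xi$:

$$
\Big|\sum_{j=t+1}^{s'}\alpha_{z,j}\big(y_j-u_j^\top\theta_s(\xi)\big)\Big|\le3\rho
\qquad\text{for all } t\le s'\le s,\ z\in Z_t. \tag{1}
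$$

Let $\xi^{(s)}$ be the vector of smallest Euclidean norm satisfying all constraints added up to time $s$, or zero if there is none. The answer to $z\in Z_t$ is $z^\top\theta_t(\xi^{(t)})$.

The algorithm is deterministic. With the probe system of Lemma 1, a round needs polynomially many matrix operations, linear programs and convex quadratic programs, all of size polynomial in $N,M,d,T$.

The analysis has three steps. We count the requests, bound the errors by the squared norm of any suitable correction, and show that a short suitable correction exists.

**Lemma 2.** *Every $B_s$ is positive definite. For all $s$ and $v\in\mathbb R^n$,*

$$
\sum_{t\le s}\max_{z\in Z_t}\big(z[s]^\top v\big)^2\le\kappa\|v\|_{V_s}^2, \tag{2}
$$

*where an empty maximum is zero. For $z\in Z_t$ and $s\ge t$,*

$$
\|z[s]\|^2_{V_s^{-1}}+\frac1\lambda\sum_{j=t+1}^s\alpha_{z,j}^2\le\tau. \tag{3}
$$

*The number of requests is at most $C\Lambda^4\gamma\sqrt{nT}/a$.*

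*Proof.* We follow $\log\det B_t$, proving positive definiteness by induction. An answer subtracts from $B_{t-1}$ a matrix $X\succeq0$ with

$$
\operatorname{tr}(B_{t-1}^{-1}X)\le\psi\tau/\kappa=\gamma^2\tau\le1/2 .
$$

So $B_t\succ0$, and the log-determinant decreases by at most $2\gamma^2\tau$.

Now consider a request. Change coordinates so that $V_{t-1}=I$. Write $u=u_t$, $\nu=\|u\|^2$ and $\beta=\|u\|^2_{B_{t-1}^{-1}}$. Then $\beta>\tau$, and $\beta\ge\nu$ because $B_{t-1}\preceq I$. In these coordinates $I-uc_t^\top$ equals $F=(I+\lambda uu^\top)^{-1}$, and $B_t\succeq I-F(I-B_{t-1})F$. Hence

$$
F^{-1}B_tF^{-1}\succeq B_{t-1}+(2\lambda+\lambda^2\nu)uu^\top .
$$

This shows that $B_t\succ0$ and that

$$
\frac{\det B_t}{\det B_{t-1}}\ge\frac{1+(2\lambda+\lambda^2\nu)\beta}{(1+\lambda\nu)^2}
\ge1+\frac{\lambda(\beta-\nu)}{1+\lambda\nu}\ge1 .
$$

We also have

$$
\log\det B_T\le\log\det V_T\le n\log(1+N^2dT)\le2n\Lambda. \tag{4}
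$$

A request with $\nu>\tau/2$ increases $\log\det V$ by at least $\tau/4$. A request with $\nu\le\tau/2$ increases $\log\det B$ by at least $\log(1+\lambda\tau/3)\ge\lambda\tau/4$. The number of requests is therefore at most

$$
\frac{8n\Lambda}{\tau}+\frac{4(2n\Lambda+2\gamma^2\tau T)}{\lambda\tau}
\le\frac{16n\Lambda}\tau+\frac{8\gamma^2T}{\lambda}
\le \frac{C\Lambda^4\gamma\sqrt{nT}}a .
$$

By property 2 of Definition 2, the matrix added to $A$ in an answering round $t$ dominates $zz^\top$ for every $z\in Z_t$. Afterwards, this matrix and the vectors $z$ undergo the same maps $I-u_jc_j^\top$. So the left side of (2) is at most $v^\top A_sv$. This is at most $\kappa\|v\|_{V_s}^2$ because $B_s\succ0$.

Finally, property 1 and $V_t^{-1}=V_{t-1}^{-1}\preceq B_{t-1}^{-1}$ give $\|z\|^2_{V_t^{-1}}\le\tau$ for $z\in Z_t$. The number $\alpha_{z,j}$ minimizes

$$
\alpha\mapsto\|z[j-1]-\alpha u_j\|^2_{V_{j-1}^{-1}}+\alpha^2/\lambda .
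$$

Comparing with $\alpha=0$ and using $V_j\succeq V_{j-1}$ proves (3) by induction. □

Let $\eta_t=y_t-u_t^\top\theta^*$. Given $\mathcal H_{t-1}$ and $x_t$, this variable has mean zero and lies in an interval of length 2. Suppose that each coefficient $\beta_j$ is determined before $J_j$ is drawn, and that $\sum_j\beta_j^2\le\lambda\tau$. The Azuma–Hoeffding inequality gives

$$
\mathbb P\Big(\Big|\sum_j\beta_j\eta_j\Big|>\rho/2\Big)\le2e^{-4\Lambda}\le\frac1{2N^2T^4}. \tag{5}
$$

Each application below concerns at most $N^2T^3$ such sums, so its total failure probability is at most $1/(2T)$. In particular, by (3), the event

$$
\mathcal E=\Big\{\Big|\sum_{j=t+1}^s\alpha_{z,j}\eta_j\Big|\le\rho\ \text{ for all } t\le s,\ z\in Z_t\Big\}
$$

has probability at least $1-1/(2T)$, whatever the adaptivity.

We call a correction $\xi^*$ *valid* if

$$
\big|z[s']^\top\big(\theta_s(\xi^*)-\theta^*\big)\big|\le\rho
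\qquad\text{for all } t\le s'\le s\le T,\ z\in Z_t. \tag{6}
$$

A valid correction is used only in the analysis, and may depend on the entire run.

**Lemma 3.** *On $\mathcal E$, if $\xi^*$ is valid, the number of errors is at most $4(q+2)^4\kappa\|\xi^*\|^2/a^2$.*

*Proof.* The sum in (1) equals

$$
\sum_{j=t+1}^{s'}\alpha_{z,j}\eta_j-(z-z[s'])^\top(\theta_s(\xi)-\theta^*).
$$

Thus $\xi^*$ satisfies every constraint. Put $e_s=\theta_s(\xi^{(s)})-\theta_s(\xi^*)$. Subtracting the constraints for the two corrections gives

$$
|(z-z[s'])^\top e_s|\le6\rho\qquad(t\le s'\le s,\ z\in Z_t). \tag{7}
$$

*Step 1: the sequence $e_s$ moves little.* The feasible sets are convex and nested, and they contain $\xi^*$. By the minimum-norm property, for $s\le s'$,

$$
\|\xi^{(s')}-\xi^{(s)}\|^2\le\|\xi^{(s')}\|^2-\|\xi^{(s)}\|^2 .
$$

Hence the squared increments of $\xi^{(\cdot)}$ over disjoint time intervals sum to at most $\|\xi^*\|^2$. The same property gives $\|\xi^{(T)}-\xi^*\|\le\|\xi^*\|$.

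Define the linear map $\Phi_s\zeta=V_s^{-1}(\zeta_0+\sum_{j=1}^su_j\zeta_j)$, so that $e_s=\Phi_s(\xi^{(s)}-\xi^*)$. The vector $\Phi_s\zeta$ minimizes

$$
\theta\mapsto\|\theta-\zeta_0\|^2+\sum_{j=1}^s(\zeta_j-u_j^\top\theta)^2 .
$$

Call the minimum value $\mu_s(\zeta)$. The function then equals $\mu_s(\zeta)+\|\theta-\Phi_s\zeta\|^2_{V_s}$. Evaluating it at $0$, and at $\Phi_{s'}\zeta$ for $s'\ge s$, yields

$$
\mu_s(\zeta)+\|\Phi_s\zeta\|^2_{V_s}\le\|\zeta\|^2,\qquad
\|(\Phi_{s'}-\Phi_s)\zeta\|^2_{V_s}\le\mu_{s'}(\zeta)-\mu_s(\zeta).
$$

In particular, $\|e_T\|_{V_T}\le\|\xi^*\|$. Moreover, for any family $\mathcal D$ of disjoint intervals $(s,s']$ and any $\zeta$,

$$
\sum_{\mathcal D}\|(\Phi_{s'}-\Phi_s)\zeta\|^2_{V_s}\le\|\zeta\|^2. \tag{8}
$$

We claim that

$$
\Big(\sum_{\mathcal D}\|e_{s'}-e_s\|^2_{V_s}\Big)^{1/2}\le(q+2)\|\xi^*\|. \tag{9}
$$

To see this, write

$$
e_{s'}-e_s=\Phi_{s'}(\xi^{(s')}-\xi^{(s)})-(\Phi_{s'}-\Phi_s)\xi^*+(\Phi_{s'}-\Phi_s)\xi^{(s)} .
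$$

In the norm on the left of (9), each of the first two terms contributes at most $\|\xi^*\|$.

For the third term, recall that $\xi^{(0)}=0$. The binary expansion of $s<T$ expresses $\xi^{(s)}$ as a sum of increments over dyadic intervals, at most one of each length $2^i$ with $i<q$. Fix $i$ and apply (8) to every dyadic increment of that length. The squared norms of these increments sum to at most $\|\xi^*\|^2$, so this value of $i$ contributes at most $\|\xi^*\|$. Summing over the $q$ values of $i$ proves (9).

*Step 2: chaining.* For $0\le i\le q$, let $t_i=2^i\lceil t/2^i\rceil$. Then $t_0=t$ and $t_q=T$. For $z\in Z_t$, telescoping gives

$$
z^\top e_t=\sum_{i<q}(z[t_i]-z[t_{i+1}])^\top e_{t_{i+1}}
+\sum_{i<q}z[t_i]^\top(e_{t_i}-e_{t_{i+1}})+z[T]^\top e_T .
$$

By (7), the first sum has absolute value at most $12q\rho$. By (6), the error of the answer to $z$ differs from $z^\top e_t$ by at most $\rho$. Since $(12q+1)\rho\le a/2$, an error in round $t$ implies $\sum_{i=0}^qX_{t,i}>a/2$, where

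$$
X_{t,i}=\max_{z\in Z_t}|z[t_i]^\top(e_{t_i}-e_{t_{i+1}})|\quad(i<q),\qquad
X_{t,q}=\max_{z\in Z_t}|z[T]^\top e_T| .
$$

Fix $i<q$ and group the rounds by the value $s=t_i$. This value determines $t_{i+1}\in\{s,s+2^i\}$. Applying (2) within each group, and then (9), gives

$$
\sum_tX_{t,i}^2\le\kappa(q+2)^2\|\xi^*\|^2 .
$$

The same bound holds for $i=q$, by (2) and $\|e_T\|_{V_T}\le\|\xi^*\|$. Hence $\sum_t(\sum_iX_{t,i})^2\le\kappa(q+2)^4\|\xi^*\|^2$, which proves the lemma. □

The adaptivity enters only through the next lemma. Its proof uses two known inequalities.

- If $X$ has independent coordinates, each confined to an interval of length 2, and $\mathcal S$ is closed and convex, then $\mathbb P(X\in\mathcal S)\,\mathbb E\exp(\operatorname{dist}(X,\mathcal S)^2/16)\le1$. This is the Euclidean form of the convex distance inequality [Talagrand, 1995, Theorem 4.1.1].
- For probability measures $\mathbb P,\mathbb Q$ and measurable $\Psi\ge0$, we have $\mathbb E_{\mathbb P}\Psi\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^\Psi$. This is the Donsker–Varadhan inequality.

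**Lemma 4.** *If the adaptivity is at most $b$, there is a random correction $\xi^*$ that is valid with probability at least $1-1/(2T)$ and satisfies*

$$
\mathbb E\|\xi^*\|^2\le\min\{16(b+1),\,6n\Lambda\}.
$$

*Proof.* We give one construction for each bound.

*The bound $16(b+1)$.* Realize the outcomes using an array $\omega=(\omega_{l,t})$ of independent uniform variables. If round $t$ ends with a request at level $l$, generate $J_t$ from $f(x_t)$ and $\omega_{l,t}$. Use $l=\bar k+1$ if there is no request. This leaves the law of the game unchanged.

Write $\mathbf x=(x_1,\dots,x_T)$. The whole run is a function of $(\mathbf x,\omega)$. Since $x_t$ is conditionally independent of $\omega$ given $\mathcal H_{t-1}$,

$$
\mathrm I(\mathbf x;\omega)\le\sum_t\mathrm I(x_t;\omega,\mathcal H_{t-1}\mid x_1,\dots,x_{t-1})\le b. \tag{10}
$$

Let $\mathcal S$ be the closed convex set of those $\eta'\in\mathbb R^T$ for which

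$$
\Big|z[s']^\top V_s^{-1}\Big(\sum_{j=1}^su_j\eta'_j-\theta^*\Big)\Big|\le\rho
$$

for all indices in (6). By (3), we have $|z[s']^\top V_s^{-1}\theta^*|\le\sqrt\tau\le\rho/2$, so $0\in\mathcal S$. Let $\eta'$ be the projection of $\eta$ onto $\mathcal S$. Then $\xi^*=(0,\eta'-\eta)$ is always valid, and $\|\xi^*\|=\operatorname{dist}(\eta,\mathcal S)$.

Consider the law $\mathbb Q$ under which $\mathbf x$ and $\omega$ are independent, with their actual marginals. Condition on $\mathbf x$ and on the rows $l<k$ of $\omega$. This fixes all calls to level $k$, because they depend only on the contexts and the lower levels. The request rule ignores the observed values, so it also fixes all $u_j$, all $z[s]$, and $\mathcal S$.

Under this conditioning the $\eta_j$ are independent and centered. Since

$$
\sum_{j\le s}(z[s']^\top V_s^{-1}u_j)^2\le\tau ,
$$

inequality (5) shows that $\eta\in\mathcal S$ with conditional probability at least $1/2$. The convex distance inequality gives $\mathbb E_{\mathbb Q}\exp(\|\xi^*\|^2/16)\le2$. The Donsker–Varadhan inequality and (10) now yield $\mathbb E\|\xi^*\|^2\le16(b+\log2)$ under the actual law.

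*The bound $6n\Lambda$.* Here we replace past noise by future noise, on which a query cannot depend. Define

$$
D_s=\sum_{j>s}V_j^{-1}u_j\eta_j,\qquad \xi_0^*=\theta^*-D_0,\qquad \xi_s^*=-u_s^\top D_{s-1}\quad(s\ge1).
$$

Direct substitution shows that $V_{s-1}D_{s-1}-V_sD_s=u_s(\eta_s+\xi_s^*)$. Summing these identities gives $\theta_s(\xi^*)-\theta^*=-D_s$.

The Sherman–Morrison formula implies $V_j^{-1}u_ju_j^\top V_j^{-1}\preceq V_{j-1}^{-1}-V_j^{-1}$. Thus, for any $v$ determined by time $s$, the variable $v^\top D_s$ is a martingale sum whose coefficients satisfy

$$
\sum_{j>s}(v^\top V_j^{-1}u_j)^2\le\|v\|^2_{V_s^{-1}}. \tag{11}
$$

Taking $v=z[s']$ and using (3) and (5) shows that $\xi^*$ is valid with the required probability.

Applying (11) to the coordinate vectors gives $\mathbb E\|\xi_0^*\|^2\le1+n$. Next put $\nu_s=\|u_s\|^2_{V_s^{-1}}\le1$. Since $-\xi_s^*=\nu_s\eta_s+u_s^\top D_s$, orthogonality of martingale increments and (11) give

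$$
\mathbb E(\xi_s^*)^2\le\mathbb E[\nu_s^2+\nu_s]\le2\mathbb E\nu_s .
$$

Finally, $\nu_s=1-\det V_{s-1}/\det V_s$, so $\sum_s\nu_s\le\log\det V_T\le2n\Lambda$ by (4). In total, $\mathbb E\|\xi^*\|^2\le1+n+4n\Lambda\le6n\Lambda$. □

We can now state the main result.

**Theorem 2.** *Consider a locally observable game with linear side information, and a probe system with constants $r,\Gamma,\psi$. Run Layer-Side with the estimator above and any $\gamma\ge1$. For every $b\in[0,\infty]$ and every opponent of adaptivity at most $b$,*

$$
\mathbb E[R_T]\le C\,\Gamma\Lambda^5\sqrt T\left(\gamma\sqrt{rd}+\frac{\sqrt{\psi\min\{b,rd\}}}{\gamma}\right).
$$

*In particular, the choice $\gamma^4=1+\psi\min\{b/(rd),1\}$ gives*

$$
\mathbb E[R_T]\le C\,\Gamma\Lambda^5\sqrt{rdT}\,\min\{1+b/d,\ r\}^{1/4}.
$$

*Proof.* Let $\bar b=\min\{16(b+1),6n\Lambda\}$. Since $E_k\le T$, Lemmas 2–4 give

$$
a_kU_k\le C\Lambda^4\gamma\sqrt{nT},\qquad \mathbb E[E_k]\le1+C\Lambda^4\kappa\bar b/a_k^2 .
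$$

Put $a^*=\gamma\sqrt{n/T}+\Lambda^2\sqrt{\kappa\bar b/T}$. Let $m$ be the largest level with $a_m\ge a^*$, or zero if there is none. Then $a_m\le2a^*$ and $m\le C\Lambda$. Theorem 1 yields

$$
\mathbb E[R_T]\le C\Gamma\Big(a^*T+\Lambda^5\gamma\sqrt{nT}+\frac{\Lambda^4\kappa\bar b}{a^*}\Big)
\le C\Gamma\Big(\Lambda^5\gamma\sqrt{nT}+\Lambda^2\sqrt{\kappa\bar bT}\Big).
$$

Both claims follow from $\kappa=\psi/\gamma^2$, $\bar b\le16\Lambda(1+\min\{b,n\})$ and $\psi\le2r$. □

### 6.2 Bandits, a matching lower bound

In the bandit game an outcome is a vector in $\{0,1\}^N$, and action $i$ pays and observes coordinate $i$. Giving action $i$ the single probe $\ell_i$ yields $\Gamma=2$, $r=N$ and $\psi=N/2$. Theorem 2 therefore gives regret $\widetilde O(\sqrt{NdT}\min\{1+b/d,N\}^{1/4})$.

When $d^2<N$, one can also use the standard bound $\widetilde O(d\sqrt{NT})$, obtained by applying the confidence sets of Abbasi-Yadkori et al. [2011] to each action separately. The better of these two bounds is optimal up to logarithms.

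**Theorem 3.** *Let $N\ge2$, $d\ge1$, $T\ge N^2d$ and $b\in[0,\infty]$. For every learner in the bandit game, possibly randomized, there are a stochastic matrix $K$ and an opponent of adaptivity at most $b$ such that*

$$
\mathbb E[R_T]\ge\frac{c}{\log N}\,\sqrt{NdT}\,\min\{1+b/d,\ N,\ d^2\}^{1/4}.
$$

We use the transport inequality of Marton [1986]. It states that any distribution $\pi$ on $\{-1,1\}^k$ can be coupled with the uniform distribution $\upsilon$ so that the expected Hamming distance is at most $\sqrt{k\,\mathrm{KL}(\pi\|\upsilon)/2}$.

*Proof.* Put

$$
m=\Big\lfloor\min\Big\{\frac bd,\ \frac N2,\ \Big(\frac d{200\log N}\Big)^2\Big\}\Big\rfloor .
$$

If $m=0$ or $N<8$, it is enough to prove the bound $c\sqrt{NdT}$. For this, show each vertex of $\mathcal K_d$ for $\lfloor T/d\rfloor$ rounds. This creates $d$ independent Bernoulli bandit problems. Each has regret at least $c\sqrt{NT/d}$ under the prior of Auer et al. [2002, Theorem 5.1].

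Now assume $m\ge1$ and $N\ge8$. Set

$$
k=\lceil96\sqrt m\log N\rceil\le d/2,\qquad D=\Big\lfloor\frac d{2k}\Big\rfloor,\qquad
t_0=\Big\lfloor\frac T{Dm}\Big\rfloor\ge N,\qquad \varepsilon=\sqrt{\frac N{1000\,t_0}} .
$$

We construct a random $K$ and an opponent that do not depend on the learner. We may therefore assume that the learner is deterministic.

*The construction.* Play consists of $D$ blocks with independent parameters. A block uses its own $2k$ context coordinates, indexed by pairs $(l,s)$ with $1\le l\le k$ and $s=\pm1$. For each action $i$, draw $\vartheta_i$ uniformly from $\{-1,1\}^k$. Column $(l,s)$ of $K$ is the product distribution in which action $i$ has mean loss $1/2-\varepsilon s\vartheta_{i,l}$.

For $z\in\{-1,1\}^k$, let $x(z)$ be uniform on the coordinates $(l,z_l)$. At this context the mean loss of action $i$ is

$$
\tfrac12-\varepsilon o_i,\qquad o_i=\vartheta_i^\top z/k .
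$$

A block has $m$ phases of $t_0$ rounds. At the start of a phase the opponent picks $i^*$ uniformly among the actions not picked before in this block. There are at least $N/2$ of these. We reveal $i^*$ when the phase ends, which can only help the learner.

Let $\pi_i$ be the posterior of $\vartheta_i$ given the learner's view at the start of the phase. The opponent draws $z$ conditionally on $\vartheta_{i^*}$, according to Marton's coupling of $\pi_{i^*}$ with $\upsilon$. It shows $x(z)$ throughout the phase. Unused columns of $K$ and the contexts of leftover rounds are fixed arbitrarily.

There are at most $2^{kmD}\le e^b$ possible context sequences. So the adaptivity is at most $b$ for every $K$.

At the start of a phase the posterior is a product over actions, because each factor of the likelihood involves only one $\vartheta_i$. Consequently $z$ is uniform, and it is independent of the view, of $i^*$, and of $(\vartheta_i)_{i\ne i^*}$.

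*The other actions have small advantage.* For $i\ne i^*$, the variable $o_i$ is an average of $k$ independent signs. Thus $\mathbb E\exp(ko_i^2/4)\le\sqrt2$, and

$$
\mathbb E\max_{i\ne i^*}o_i^2\le\frac{6\log N}k\le\frac1{16}. \tag{12}
$$

*The picked action has large advantage.* Fix a phase and condition on the earlier picks. The expected sum of $\mathrm{KL}(\pi_i\|\upsilon)$ over the unpicked actions equals the mutual information between their parameters and the view.

Compare the actual process with one in which the feedback of these actions in the current block is replaced by fair coins. In that process the view is independent of their parameters. The mutual information is therefore at most the divergence of the actual process from it.

A play of an unpicked action $i$ contributes at most $4\varepsilon^2o_i^2$ to this divergence. Using (12) and averaging over the choice of $i^*$, we get

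$$
\mathbb E\,\mathrm{KL}(\pi_{i^*}\|\upsilon)\le\frac2N\cdot mt_0\cdot4\varepsilon^2\cdot\frac{6\log N}k
=\frac{0.048\,m\log N}{k}.
$$

Marton's inequality, Jensen's inequality and the choice of $k$ now give

$$
\mathbb E\,o_{i^*}\ge1-\frac{2\sqrt{0.024\,m\log N}}{k}\ge0.99. \tag{13}
$$

*The picked action is rarely played.* Condition on the view at the start of the phase and on $z$. Then $i^*$ is still uniform among the unpicked actions. Let $\mathbb P_i$ be the law of the observations in the phase when $i^*=i$. Let $\mathbb P_0$ be their law when all parameters are drawn from the $\pi_j$ independently of $z$. Let $n_i$ count the plays of action $i$ in the phase.

The two experiments differ only in the law of $\vartheta_i$. All mean losses lie in $[1/4,3/4]$ and differ by at most $2\varepsilon$. Convexity and the chain rule give $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le22\varepsilon^2\mathbb E_0n_i$. By Pinsker's inequality,

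$$
\frac{\mathbb E_in_i}{t_0}\le\frac{\mathbb E_0n_i}{t_0}+\sqrt{11\varepsilon^2\mathbb E_0n_i}.
$$

Averaging over the at least $N/2$ unpicked actions yields

$$
\frac{\mathbb E\,n_{i^*}}{t_0}\le\frac2N+\sqrt{\frac{22\varepsilon^2t_0}N}\le0.4. \tag{14}
$$

*The regret.* In every round of the phase,

$$
\Delta_t\ge\varepsilon\Big(o_{i^*}-\mathbb I_{\{I_t=i^*\}}-\max_{i\ne i^*}|o_i|\Big).
$$

By (12)–(14), each phase has expected regret at least $\varepsilon t_0/3$. The total is at least

$$
\frac{Dm\,\varepsilon t_0}3\ge c\sqrt{NTDm}\ge\frac{c\sqrt{NdT}\,m^{1/4}}{\sqrt{\log N}} .
$$

Finally, $m\ge c\min\{1+b/d,N,d^2\}/\log^2N$. The claimed bound holds on average over $K$, and hence for some $K$. □

## 7 Conclusions

We have bounded the regret of locally observable games with linear side information in terms of the information that the contexts carry about the past. The argument shows that $b$ nats of adaptivity can be undone by a correction of the observations with expected squared norm $\widetilde O(\min\{b+1,rd\})$. A quadratic program finds an adequate correction from later data.

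This answers both questions of Bartók and Szepesvári [2012] for the linear model. An estimator shared by all actions replaces the number of actions by the rank $r$, apart from the factor $\Gamma$ and logarithms. The bandit rate $\sqrt{NdT}$ is attainable up to logarithms, with no knowledge of $b$, whenever $b=\widetilde O(d)$. For $T\ge N^2d$, no algorithm attains it once $b/d$, $N$ and $d$ are all polynomially large.

Several questions remain. We do not know whether one algorithm can be optimal for all $b$ without a bound on $b$ as input. Our lower bound concerns the bandit game, so the best constants for other individual games may be smaller. We have not optimized the logarithmic factors. Theorem 1 applies to any class $\mathcal F$, but our estimator uses linearity, and we have no counterpart of it for multinomial logit observations.
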